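# Curve Reconstruction under Analytic Blur: In Three Dimensions, Divergence Regularization Returns Tori with Positive Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

The CROC functional recovers curves from blurred vector-valued data by penalizing the Euclidean total variation of a vector measure and the total variation of its divergence. In the plane, finitely many measurements always admit a minimizer that is a finite sum of curves. We prove that in three dimensions this does not even hold for almost every datum. Take any nonzero blur with exponentially decaying Fourier transform, any regularization parameter, and any sufficiently fine voxel grid. For a set of data of positive Lebesgue measure, the minimizer is unique, is spread over an analytic torus, and gives no mass to any curve of finite length. The same happens with positive probability for continuous data in white noise. On the data we construct, curves of length at most $L$ approach the optimal value at the rate $L^{-4+o(1)}$. On each sufficiently fine grid, there is a single smooth closed curve that is reconstructed as a torus with probability tending to one as the noise vanishes. On the periodic plane with low-pass Fourier data, a set of data of positive measure yields a nowhere vanishing density. The proofs combine convex duality with KAM theory.

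**Keywords:** inverse problems, curve reconstruction, divergence-measure fields, representer theorem, invariant tori.

## 1. Introduction

The filaments observed in fluorescence microscopy are curves in space. It is therefore important to know whether convex methods for curve reconstruction extend from images to volumes.

Laville, Blanc-Féraud and Aubert [12] proposed the problem

$$\operatorname*{arg\,min}_{m}\ \frac12\|y-\Phi m\|^2+\lambda\|m\|_{\mathcal V},\qquad \|m\|_{\mathcal V}=\|m\|_{\rm TV}+\|\operatorname{div}m\|_{\rm TV},\tag{CROC}$$

over vector measures whose divergence is a measure. A Lipschitz curve $\gamma$ defines such a measure by $\langle\mu_\gamma,g\rangle=\int_0^1g(\gamma)\cdot\dot\gamma\,dt$. They showed that in the plane, with finitely many measurements, some minimizer is a finite combination of measures $\mu_\gamma$. This rests on representer theorems [4, 5] and on the decomposition of planar fields into curves [3, 17]. It underlies both the Frank–Wolfe algorithm of [11] and the relaxation to Lebesgue densities of Tsafack, Blanc-Féraud and Aubert [18], in which curves are extracted by integrating the computed field.

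In $\mathbb R^3$ the decomposition also involves Smirnov's elementary solenoids [17], such as an irrational winding of a torus. Román, Sandier and Serfaty [16, Remark 2.1] exhibit a field for which the ratio of circulation to length is maximized by such a solenoid and by no simple curve. These examples are finely tuned, since an arbitrarily small change of slope closes the trajectories. They leave open the question that matters for noisy data:

*In three dimensions, does (CROC) have a minimizer made of curves for almost every datum?*

Mañé's problem on the generic periodicity of action-minimizing measures [14] might suggest that it does. We prove that it does not.

### 1.1 Contributions

We assume that the blur is nonzero and has an exponentially decaying Fourier transform. This covers Gaussian and square-integrable band-limited kernels. The total variation is the Euclidean one.

- For sufficiently fine voxel grids and for continuous data, Gaussian white noise makes the minimizer unique and carried by a torus with positive probability. This holds for every specimen, every noise level and every $\lambda>0$. The torus can be placed near any prescribed analytic torus (Theorem 4.1).
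- On each such finite grid, there is a smooth simple closed curve for which this probability tends to one as the noise vanishes (Corollary 4.3).
- For the data constructed in Theorem 4.1, restricting to curves of length at most $L$ costs $L^{-4+o(1)}$ in the objective (Theorem 5.1).
- On the periodic plane, for every Fourier cut-off, a set of data of positive measure gives a minimizer that fills the whole image (Theorem 5.2).

KAM theory produces stationary tori for a given potential and a given frequency. Here the potential is the dual certificate, which depends on the unknown minimizer, and the frequency is chosen by the optimization. Two arguments bridge this gap. First, near a model configuration, a minimizer whose mean winding vector is Diophantine must be a KAM torus (Proposition 3.3). Second, convex duality makes that vector a Lipschitz function of the data wherever it is Diophantine. Consequently the Diophantine values cannot be swept out on a null set of data.

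The persistence of hyperbolic tori is quoted from [7, 8, 19]. The link between minimizing currents and invariant measures, and the calibration of tori by closed forms, belong to Mather theory [1, 15]. The last step is in the spirit of Herman's work on rotation numbers [9].

## 2. Preliminary Concepts and Notations

**Notation 2.1.** Let $\mathcal X\subset\mathbb R^3$ be nonempty, open and bounded. The space $\mathcal V$ consists of the $\mathbb R^3$-valued measures supported in $\overline{\mathcal X}$ whose divergence in $\mathbb R^3$ is a finite measure. Its closed balls are weak-* compact. We write $\mathbb T^2=\mathbb R^2/\mathbb Z^2$ and $\partial_\omega=\omega\cdot\nabla_\theta$.

**Definition 2.2 (Sheets).** For a real-analytic embedding $X:\mathbb T^2\to\mathcal X$ and $\omega\in\mathbb R^2$, set

$$\langle m_{X,\omega},g\rangle=\int_{\mathbb T^2}g(X(\theta))\cdot\partial_\omega X(\theta)\,d\theta .$$

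This field is divergence-free and has norm $\int|\partial_\omega X|\,d\theta$. When $\omega_2/\omega_1$ is irrational, we call its positive multiples *quasi-periodic sheets*.

The total variation measure of a sheet has a positive analytic density with respect to area on $X(\mathbb T^2)$. It therefore vanishes on every curve of finite length, and a sheet is not a countable sum of curves. Each of its integral curves is dense in the torus.

**Definition 2.3 (Acquisition).** The blur is a real function $h$ such that, for some $d_0>0$,

$$0<\int_{\mathbb R^3}|\hat h(k)|^2e^{2d_0|k|}\,dk<\infty.\tag{H}$$

It extends holomorphically to the strip $\{|\operatorname{Im}x|<d_0\}$.

Fix an open cube $\Omega$. Put $\mathcal H_\infty=L^2(\Omega)^3$ and $\Phi m=(h*m)|_\Omega$. For $n\in\mathbb N$, let $\mathcal H_n$ be the subspace of fields that are constant on each of the $8^n$ dyadic subcubes of $\Omega$. Let $\Phi_n$ be $\Phi$ followed by orthogonal projection onto $\mathcal H_n$, with $\Phi_\infty=\Phi$. The adjoint is $\Phi^*v(x)=\int_\Omega h(x'-x)v(x')\,dx'$.

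For $y\in\mathcal H_n$ and $\zeta=\Phi^*y$, the CROC functional equals, up to a constant,

$$T_{n,\zeta}(m)=\frac12\|\Phi_nm\|^2-\langle m,\zeta\rangle+\lambda\|m\|_{\mathcal V}.$$

We use this expression for general $\zeta$. Noisy data correspond to

$$\zeta=\Phi^*y_0+\sigma\sum_i g_i\,\Phi^*e_i,\tag{1}$$

where $y_0\in\mathcal H_n$, $\sigma>0$, $(e_i)$ is an orthonormal basis of $\mathcal H_n$, and the $g_i$ are independent standard Gaussian variables.

Let $\mathcal U$ be a compact subset of the strip that is invariant under conjugation. It will be a small complex neighbourhood of a torus. We denote by $\mathcal Z$ the closure of $\Phi^*\mathcal H_\infty$ in the supremum norm on $\overline{\mathcal X}\cup\mathcal U$.

**Lemma 2.4.**

1. *$\Phi$ is injective, and weak-\*-to-norm continuous on bounded sets.*
2. *$\mathcal Z$ contains every entire vector field that is real on $\mathbb R^3$.*
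3. *The series (1) converges almost surely in $\mathcal Z$. Its law charges every open set that meets $\Phi^*\mathcal H_n$, and is equivalent to its translates by elements of $\Phi^*\mathcal H_n$.*

The proof is in Appendix A.

**Definition 2.5 (Certificates).** The *excess* of $m$ with respect to $\eta\in\mathcal Z$ is $\mathcal E_\eta(m)=\|m\|_{\mathcal V}-\langle m,\eta\rangle$. We say that $\eta$ *certifies* $m$ if $\mathcal E_\eta\ge0$ on $\mathcal V$ and $\mathcal E_\eta(m)=0$.

By convexity, $m$ minimizes $T_{n,\zeta}$ if and only if it is certified by $\eta=(\zeta-\Phi^*\Phi_nm)/\lambda$. In that case, for all $m'\in\mathcal V$,

$$T_{n,\zeta}(m')-T_{n,\zeta}(m)=\frac12\|\Phi_n(m'-m)\|^2+\lambda\mathcal E_\eta(m').\tag{2}$$

In particular, all minimizers share $\Phi_nm$, the certificate $\eta$, and the norm $\|m\|_{\mathcal V}$.

Now let $m'$ be a minimizer for $\zeta+\Phi^*v$, where $v\in\mathcal H_n$, and let $\eta'$ be its certificate. With $u=\Phi_n(m'-m)$,

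$$0\le\lambda\big(\mathcal E_\eta(m')+\mathcal E_{\eta'}(m)\big)=\lambda\langle m'-m,\eta'-\eta\rangle=\langle u,v\rangle-\|u\|^2\le\tfrac14\|v\|^2.\tag{3}$$

**Lemma 2.6 (Stability).** *Let $\zeta\in\mathcal Z$. For $\zeta'$ near $\zeta$ and $n$ large or infinite, the minimizers of $T_{n,\zeta'}$ exist and are uniformly bounded. As $\zeta'\to\zeta$ and $n\to\infty$, they converge weak-\* to the unique minimizer of $T_{\infty,\zeta}$. Their images under $\Phi_n$, their certificates in $\mathcal Z$, and their norms converge as well.*

*Proof.* Choose $n_*<\infty$ and $v\in\mathcal H_{n_*}$ with $\|\zeta-\Phi^*v\|_{\mathcal Z}<\lambda/4$. If $n\ge n_*$ and $\|\zeta'-\zeta\|_{\mathcal Z}<\lambda/4$, then

$$T_{n,\zeta'}(m)\ge\frac\lambda2\|m\|_{\mathcal V}-\frac12\|v\|^2.$$

Since $T_{n,\zeta'}(0)=0$, this gives existence and the bound.

On bounded sets $\Phi_n\to\Phi$ uniformly, by compactness, so $T_{n,\zeta'}\to T_{\infty,\zeta}$ uniformly. Every weak-* cluster point of minimizers therefore minimizes $T_{\infty,\zeta}$. That minimizer is unique by (2) and the injectivity of $\Phi$. The convergence of images and certificates follows, and that of norms follows from $\|m\|_{\mathcal V}=\langle m,\eta\rangle$. ∎

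We finally state the KAM theorem that we use. Let

$$\mathcal D_\kappa=\{\omega\in\mathbb R^2:\ |\omega\cdot k|\ge\kappa|k|^{-2}\ \text{ for all }k\in\mathbb Z^2\setminus\{0\}\}.$$

Consider conjugate variables $(\theta,I)\in\mathbb T^2\times\mathbb R^2$ and $(r,q)\in\mathbb R^2$. The symbol $O_j$ denotes terms of order at least $j$ in $(I,r,q)$.

**Theorem 2.7 (Graff [8], Zehnder [19], Fontich–de la Llave–Sire [7]).** *Let*

$$N=\mathrm{const}+\omega_0\cdot I+\tfrac12\Gamma(\theta)I\cdot I+\tfrac12(q^2-r^2)+O_3$$

*be real-analytic on a complex neighbourhood $U$ of the torus $K_0(\theta)=(\theta,0,0,0)$. Assume that $\omega_0\in\mathcal D_\kappa$ and $\det\int\Gamma\,d\theta\ne0$. For every $\varepsilon>0$ there is $\delta>0$ with the following property.*

*If $H$ is real-analytic with $\sup_U|H-N|<\delta$, and $\omega\in\mathcal D_\kappa$ satisfies $|\omega-\omega_0|<\delta$, then there is a real-analytic embedding $K$ with $\|K-K_0\|_{C^4}<\varepsilon$ such that every curve $t\mapsto K(\theta+t\omega)$ is a trajectory of $H$.*

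The uniformity in $\omega\in\mathcal D_\kappa$ is explicit in the a posteriori formulation of [7], since $K_0$ solves the invariance equation up to an error $O(\delta)$. See Theorem 3.11 and Section 7.1 there, and Sections 8–9 for flows. Without the variables $(r,q)$, the statement is Kolmogorov's theorem; see [13].

## 3. Calibrated Tori: Definition and Analysis

Fix a real-analytic embedded torus $\mathcal T_0\subset\mathcal X$. Choose $\kappa_0>0$ so small that

$$\mathcal R=\{\rho\in(0,1):(1,\rho)\in\mathcal D_{\kappa_0}\}$$

has positive measure, and let $\rho_0\in\mathcal R$ be a density point. Put $\varpi=(1,\rho_0)$.

We first choose a convenient parametrization. Start from any analytic parametrization $Y$ of $\mathcal T_0$, and let $\bar\ell$ be the mean of $\ell=|\partial_\varpi Y|$. Since $\varpi$ is Diophantine, the equation $\partial_\varpi\psi=\ell/\bar\ell-1$ has an analytic solution. The map $\Theta(\theta)=\theta+\psi(\theta)\varpi$ has degree one and Jacobian $\ell/\bar\ell>0$, so it is a diffeomorphism of $\mathbb T^2$. Then $X_0=Y\circ\Theta^{-1}$ satisfies

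$$|\partial_{\omega_0}X_0|=1,\qquad\omega_0=\varpi/\bar\ell .$$

We set $\kappa=\kappa_0/(2\bar\ell)$.

Let $\mathbf n$ be a unit normal to $\mathcal T_0$. Choose $r_0<1/5$ such that $x=X_0(\theta)+r\,\mathbf n(\theta)$ defines coordinates in $\mathcal X$ for $|r|\le5r_0$. Let $\chi(r)\in[0,1]$ be a smooth cut-off that equals $1$ for $|r|\le2r_0$ and is supported in $\{|r|<3r_0\}$. The model certificates and fields are

$$\eta_\rho=\chi(r)\sqrt{1-r^2}\;\frac{\partial_{(1,\rho)}X_0(\theta)}{|\partial_{(1,\rho)}X_0(\theta)|},\qquad m_\rho=m_{X_0,(1,\rho)/\bar\ell}.$$

We have $|\eta_\rho|\le1$, and on $\mathcal T_0$ the field $\eta_\rho$ is the unit direction of $m_\rho$. Hence $\eta_\rho$ certifies $m_\rho$.

The *winding vector* of $m\in\mathcal V$ is

$$w(m)=\big(\langle m,\chi\nabla\theta_1\rangle,\ \langle m,\chi\nabla\theta_2\rangle\big),$$

and its *slope* is $w_2(m)/w_1(m)$. The map $w$ is linear and weak-* continuous. For $X$ close to $X_0$ we have $w(m_{X,\omega})=\omega$.

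**Lemma 3.1.** *There is a compact complex neighbourhood $\mathcal U$ of $\mathcal T_0$ for which $\rho\mapsto\eta_\rho$ is a continuous map from a neighbourhood of $\rho_0$ into $\mathcal Z$.*

The proof is in Appendix A. We fix this $\mathcal U$ from now on.

**Proposition 3.2 (Calibration).** *There are $c_0,C>0$ such that, for every $\varepsilon\in(0,r_0)$, some $\delta>0$ has the following property. Let $\eta\in\mathcal Z$ and $\omega\in\mathcal D_\kappa$ satisfy*

$$\|\eta-\eta_{\rho_0}\|_{\mathcal Z}<\delta,\qquad|\omega-\omega_0|<\delta.$$

*Then there exist an analytic embedding $X$ with $\|X-X_0\|_{C^2}<\varepsilon$, a vector $\mathbf c\in\mathbb R^2$, a number $a>1/2$, and $\phi\in C_c^\infty(\mathcal X)$ with $|\phi|\le1/2$, such that the field*

$$z=\eta+\chi\,(\mathbf c_1\nabla\theta_1+\mathbf c_2\nabla\theta_2)+\nabla\phi$$

*and the torus $\mathcal T=X(\mathbb T^2)$ satisfy:*

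1. *$z\circ X=\partial_\omega X$ and $|\partial_\omega X|=a$;*
2. *$|z|^2\le a^2-c_0\operatorname{dist}(\cdot,\mathcal T)^2$ on $\overline{\mathcal X}$;*
3. *on $\{|r|\le3r_0\}$ there are angles $\vartheta=\theta+(\text{a smooth }\mathbb R^2\text{-valued function})$ with $|D\vartheta|\le C$ and $|D\vartheta\,z-\omega|\le C\operatorname{dist}(\cdot,\mathcal T)$.*

The proof is in Appendix B.

In general $\mathbf c\ne0$, and this torus has no reason to be optimal for $\eta$. The next result shows that it is optimal as soon as some optimal field has the right winding vector.

**Proposition 3.3 (Selection).** *In the setting of Proposition 3.2, suppose that $\eta$ certifies a field $m\ne0$ with $w(m)=\|m\|_{\mathcal V}\,\omega$. Then $a=1$, $\mathbf c=0$, and the fields certified by $\eta$ are exactly the nonnegative multiples of $m_{X,\omega}$.*

*Moreover, every $m'=\tau|m'|\in\mathcal V$ satisfies*

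$$2\,\mathcal E_\eta(m')\ge\int\Big(|\tau-z|^2+c_0\operatorname{dist}(\cdot,\mathcal T)^2\Big)d|m'|+\|\operatorname{div}m'\|_{\rm TV}.\tag{4}$$

*If $m'$ is divergence-free and supported in $\{|r|<2r_0\}$, then*

$$\big|w(m')-\|m'\|_{\mathcal V}\,\omega\big|^2\le C'\,\|m'\|_{\mathcal V}\,\mathcal E_\eta(m'),\tag{5}$$

*where $C'$ depends only on $c_0$ and $C$.*

*Proof.* Normalize $\|m\|_{\mathcal V}=1$. The field $m_{X,\omega}$ is divergence-free, with norm $a$ and winding vector $\omega$. Since $\mathcal E_\eta\ge0$,

$$a^2=\langle m_{X,\omega},z\rangle=\langle m_{X,\omega},\eta\rangle+\mathbf c\cdot\omega\le a+\mathbf c\cdot\omega .$$

On the other hand, since $|z|\le a$ and $|\phi|\le a$,

$$1+\mathbf c\cdot\omega=\langle m,z-\nabla\phi\rangle=\langle m,z\rangle+\langle\operatorname{div}m,\phi\rangle\le a.$$

Adding these inequalities gives $(a-1)^2\le0$. Thus $a=1$, and then $\mathbf c\cdot\omega=0$.

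Let $e\in\mathbb R^2$. Since $z\circ X=\partial_\omega X$ is a unit vector, we have

$$\|m_{X,\omega+te}\|_{\mathcal V}=\langle m_{X,\omega+te},z\rangle+O(t^2).$$

Therefore $0\le\mathcal E_\eta(m_{X,\omega+te})=t\,\mathbf c\cdot e+O(t^2)$ for small $t$ of either sign. This forces $\mathbf c=0$.

Now $\eta=z-\nabla\phi$, so

$$\mathcal E_\eta(m')=\int(1-z\cdot\tau)\,d|m'|+\|\operatorname{div}m'\|_{\rm TV}-\langle\operatorname{div}m',\phi\rangle .$$

The identity $2(1-z\cdot\tau)=|\tau-z|^2+1-|z|^2$ gives (4).

If $\mathcal E_\eta(m')=0$, then (4) shows that $m'$ is divergence-free, supported on $\mathcal T$, and equal to $z|m'|$. The measure $\nu=(X^{-1})_\#|m'|$ then satisfies $\int\partial_\omega\psi\,d\nu=0$ for all smooth $\psi$. Since $\omega\cdot k\ne0$ for $k\ne0$, the Fourier coefficients of $\nu$ at all nonzero frequencies vanish. Hence $m'$ is a nonnegative multiple of $m_{X,\omega}$. Conversely, such multiples have zero excess.

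Finally, let $m'$ be as in (5). The field $m'$ annihilates the gradients of the components of $\chi(\vartheta-\theta)$, so $w(m')=\int D\vartheta\,\tau\,d|m'|$. By Proposition 3.2,

$$|D\vartheta\,\tau-\omega|\le C\big(|\tau-z|+\operatorname{dist}(\cdot,\mathcal T)\big).$$

The Cauchy–Schwarz inequality and (4) give (5). ∎

## 4. Minimizers of CROC in Three Dimensions

**Theorem 4.1 (Tori occur with positive probability).** *Assume (H). Let $\mathcal T_0\subset\mathcal X$ be a real-analytic embedded torus, and let $\varepsilon>0$. There is $n_0\in\mathbb N$ such that the following holds for all $n_0\le n\le\infty$, $\lambda>0$, $\sigma>0$ and $y_0\in\mathcal H_n$.*

*On an event of positive probability for the data (1), the CROC functional has a unique minimizer. This minimizer is a quasi-periodic sheet on a torus that is $\varepsilon$-close to $\mathcal T_0$ in the $C^2$ topology.*

*For finite $n$, this conclusion holds for a set of data $y\in\mathcal H_n$ of positive Lebesgue measure.*

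*Proof.* Dividing $m$, $y_0$ and $\sigma$ by $\lambda$, we may assume $\lambda=1$. We may also assume $\varepsilon<r_0$. Put

$$\zeta_\rho=\eta_\rho+\Phi^*\Phi m_\rho .$$

By Lemma 3.1 this depends continuously on $\rho$ in $\mathcal Z$. The unique minimizer of $T_{\infty,\zeta_\rho}$ is $m_\rho$. Its certificate is $\eta_\rho$ and its slope is $\rho$.

*Step 1: A Diophantine slope forces a sheet.* Let $\delta$ be given by Proposition 3.2. By Lemma 2.6, there are an open ball $\mathcal B$ centred at $\zeta_{\rho_0}$ and an integer $n_0$ with the following property. For $\zeta\in\mathcal B$ and $n\ge n_0$, the minimizers $m$ exist and are uniformly bounded. They satisfy $\Phi_nm\ne0$ and $\|m\|_{\mathcal V}\ge1/2$. Moreover, their certificate $\eta$ and the vector $\omega=w(m)/\|m\|_{\mathcal V}$ satisfy

$$\|\eta-\eta_{\rho_0}\|_{\mathcal Z}<\delta,\qquad|\omega-\omega_0|<\delta,\qquad\omega_1\ge\frac1{2\bar\ell}.$$

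If the slope $\rho$ of some minimizer lies in $\mathcal R$, then $\omega=\omega_1(1,\rho)\in\mathcal D_\kappa$, and Proposition 3.3 applies. All minimizers have the same certificate and the same norm. The minimizer is therefore unique, and it is a sheet of the required form.

*Step 2: The slope sweeps an interval.* Choose

$$\rho_-<\rho_1<\rho_0<\rho_2<\rho_+$$

with $\zeta_{\rho_\pm}\in\mathcal B$. Apply Lemma 2.6 at these two points, increasing $n_0$ if necessary. We obtain open balls $\mathcal B_\pm\subset\mathcal B$ such that, for $n\ge n_0$, all minimizers have slope less than $\rho_1$ on $\mathcal B_-$ and greater than $\rho_2$ on $\mathcal B_+$.

Increase $n_0$ once more so that there are $v_\pm\in\mathcal H_{n_0}$ with $\Phi^*v_\pm\in\mathcal B_\pm$. Set

$$v=v_+-v_-,\qquad\mathcal O=\mathcal B_-\cap(\mathcal B_+-\Phi^*v).$$

The set $\mathcal O$ is open and contains $\Phi^*v_-$.

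Fix $n\ge n_0$ and $\zeta\in\mathcal O$. The segment $\zeta(s)=\zeta+s\Phi^*v$, $0\le s\le1$, lies in $\mathcal B$. Consider the set of pairs $(s,m)$ such that $m$ minimizes $T_{n,\zeta(s)}$. It is compact for the weak-* topology and has nonempty convex fibres over $[0,1]$, so it is connected. The slope is continuous on it, and therefore takes every value in $[\rho_1,\rho_2]$.

*Step 3: A Lipschitz bound.* Almost every $\rho$ satisfies

$$\inf_{k\in\mathbb Z^2\setminus\{0\}}|k|^{1+\alpha}\,|k_2-\rho k_1|>0\qquad\text{for every }\alpha>0.\tag{6}$$

Since $\rho_0$ is a density point of $\mathcal R$, we can fix a compact set $\mathcal R'\subset\mathcal R\cap[\rho_1,\rho_2]$ of positive measure whose elements satisfy (6). Let $\mathcal G_n$ be the set of $\zeta'\in\mathcal B$ for which some minimizer has slope in $\mathcal R'$. By weak-* compactness, $\mathcal G_n$ is relatively closed in $\mathcal B$. By Step 1, the conclusion of the theorem holds on $\mathcal G_n$.

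Let $S_\zeta=\{s\in[0,1]:\zeta(s)\in\mathcal G_n\}$. For $s,s'\in S_\zeta$, denote the corresponding sheets by $m,m'$ and their normalized winding vectors by $\omega,\omega'$. Let $\eta$ be the certificate at $s$. By (5) and (3),

$$|\omega'-\omega|^2\le\frac{C'\,\mathcal E_\eta(m')}{\|m'\|_{\mathcal V}}\le\frac{C'}2\,\|v\|^2\,|s'-s|^2 .$$

The slope is thus a Lipschitz function on $S_\zeta$. By Step 2 it maps $S_\zeta$ onto $\mathcal R'$. Lipschitz maps of the line preserve null sets, so $S_\zeta$ has positive measure for every $\zeta\in\mathcal O$.

*Step 4: Positive probability.* Let $\mathbb P$ be the law of (1). Lemma 2.4 gives $\mathbb P(\mathcal O)>0$. By Fubini's theorem,

$$\int_0^1\mathbb P(\mathcal G_n-s\Phi^*v)\,ds\ge\int_{\mathcal O}|S_\zeta|\,d\mathbb P(\zeta)>0.$$

Some translate of $\mathcal G_n$ by an element of $\Phi^*\mathcal H_n$ therefore has positive probability. Lemma 2.4 then gives $\mathbb P(\mathcal G_n)>0$. For finite $n$, the law of $y$ has a density on $\mathcal H_n$, which proves the last assertion. ∎

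**Remark 4.2.** One may instead count the divergence only inside the open set $\mathcal X$, as in [18]. Since $\phi$ has compact support in $\mathcal X$, formulas (2) and (4) remain valid, and the same sheet is the unique minimizer. Thus the theorem does not depend on this boundary convention.

The probability in Theorem 4.1 may be small for a given specimen. For some specimens it is close to one.

**Corollary 4.3 (One curve in, a torus out).** *In the setting of Theorem 4.1, let $n_0\le n<\infty$, $\lambda>0$ and $\varepsilon'>0$. There is a smooth simple closed curve $\gamma$ in $\mathcal X$ such that $y_0=\Phi_n\mu_\gamma$ has the following properties.*

1. *For the noiseless datum $y_0$, the unique minimizer $\hat m$ is a quasi-periodic sheet, and $\|y_0-\Phi_n\hat m\|\le\varepsilon'\|y_0\|$.*
2. *As $\sigma\to0$, the probability that the minimizer for the data (1) is unique and is a quasi-periodic sheet tends to one.*

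*Proof.* Take a compact set $G\subset\mathcal H_n$ of positive measure among the data constructed above. Write $u(y)$ for the image under $\Phi_n$ of the minimizer. By (3), $u$ is continuous and monotone. It does not vanish on $G$.

For $M>0$, the datum $y+Mu(y)$ has the same certificate and the same residual as $y$. Its unique minimizer is $1+M$ times that of $y$. By monotonicity, the map $y\mapsto y+Mu(y)$ does not decrease distances, so the image $G_M$ of $G$ has positive measure. For large $M$, the relative residual is at most $\varepsilon'$ throughout $G_M$.

Let $y_0\in G_M$ be a density point. The Gaussian measure of $G_M$ with centre $y_0$ and variance $\sigma^2$ tends to one as $\sigma\to0$. By Lemma A.1, $y_0=\Phi_n\mu_\gamma$ for a smooth simple closed curve $\gamma$. ∎

## 5. Consequences for Numerical Reconstruction

### 5.1 Approximation by Curves of Bounded Length

An algorithm that builds its iterates from curves never reaches a sheet. We now determine how close it can get.

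Let $T^L$ be the infimum of

$$\frac12\|\Phi_nm\|^2-\langle m,\zeta\rangle+\lambda\sum_ia_i\|\mu_{\gamma_i}\|_{\mathcal V},\qquad m=\sum_ia_i\mu_{\gamma_i},$$

over finite families of amplitudes $a_i\ge0$ and simple curves $\gamma_i$ in $\overline{\mathcal X}$, open or closed, each of length at most $L$. The number of curves is not restricted.

**Theorem 5.1.** *For every datum in the event constructed in the proof of Theorem 4.1,*

$$T^L-\min T_{n,\zeta}=L^{-4+o(1)}\qquad\text{as }L\to\infty.$$

*Proof.* Assume $\lambda=1$. Write $\hat m=t\,m_{X,\omega}$ for the minimizer and $\rho$ for its slope. As in (2), the gap is the infimum of

$$\frac12\|\Phi_n(m-\hat m)\|^2+\sum_ia_i\,\mathcal E_\eta(\mu_{\gamma_i}).\tag{7}$$

Fix $\alpha>0$. The constants $c,C>0$ below may depend on $\alpha$ and on the datum.

*Lower bound.* Let $L\ge1$. We claim that every simple curve $\gamma$ of length $\ell\le L$ satisfies

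$$\mathcal E_\eta(\mu_\gamma)\ge c\,\ell\,L^{-4-2\alpha}.$$

If $\gamma$ is open, (4) gives $\mathcal E_\eta(\mu_\gamma)\ge1$. If $\gamma$ is closed and not contained in $\{|r|<2r_0\}$, then an arc of length $\min(\ell,r_0/2)$ stays at distance at least $r_0/2$ from $\mathcal T$. In this case (4) gives $\mathcal E_\eta(\mu_\gamma)\ge c\min(\ell,1)$. Both bounds imply the claim.

Otherwise $k=w(\mu_\gamma)$ belongs to $\mathbb Z^2$ and satisfies $|k|\le CL$. By (5),

$$\mathcal E_\eta(\mu_\gamma)\ge c\,|k-\ell\omega|^2/\ell.$$

For $k=0$ this is at least $c\ell$. For $k\ne0$, condition (6) gives $|k-\ell\omega|\ge c|k_2-\rho k_1|\ge cL^{-1-\alpha}$. This proves the claim.

Let $\ell_i$ be the length of $\gamma_i$. We have $\|\Phi_nm\|\le C\sum a_i\ell_i$ and $\Phi_n\hat m\ne0$. Hence either the first term of (7) or the sum $\sum a_i\ell_i$ is bounded below by a positive constant. In both cases (7) is at least $cL^{-4-2\alpha}$.

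*Upper bound.* By (6), consecutive denominators $Q<Q'$ of the continued fraction of $\rho$ satisfy $Q'\le CQ^{1+\alpha}$. For large $L$ we can therefore choose a convergent $k_2/k_1$ with $k_1\ge cL^{1/(1+\alpha)}$ such that the simple closed curve $\gamma(s)=X(sk)$, $0\le s\le1$, has length at most $L$.

Put $\omega'=\omega_1k/k_1$ and $m=t(\omega_1/k_1)\mu_\gamma$. Then $|\omega'-\omega|\le Ck_1^{-2}$. Using $\eta=z-\nabla\phi$, we obtain

$$\mathcal E_\eta(m)=t\int_0^1\big(|\partial_{\omega'}X|-\partial_{\omega'}X\cdot\partial_\omega X\big)(sk)\,ds\le Ck_1^{-4}.$$

For $f\in C^2(\mathbb T^2)$, Fourier expansion gives

$$\Big|\int_0^1f(sk)\,ds-\int_{\mathbb T^2}f\,\Big|\le\sum_{j\ne0}|\hat f(jk_2,-jk_1)|\le C\|f\|_{C^2}\,k_1^{-2}.$$

Apply this to $f=(\Phi^*v\circ X)\cdot\partial_{\omega'}X$ with $\|v\|\le1$. Together with the bound on $|\omega'-\omega|$, it yields $\|\Phi_n(m-\hat m)\|\le Ck_1^{-2}$. Thus (7) is at most $CL^{-4/(1+\alpha)}$. Since $\alpha$ is arbitrary, the theorem follows. ∎

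### 5.2 Periodic Boundary Conditions in the Plane

The same mechanism affects two-dimensional images when deconvolution is performed on a periodic domain. Let $\mathcal H$ be the space of real trigonometric vector fields on $\mathbb T^2$ with frequencies $|k|_\infty\le f_c$, equipped with the $L^2$ norm. Let $\Phi$ be the ideal low-pass filter with values in $\mathcal H$.

**Theorem 5.2.** *For every $f_c\ge0$ and $\lambda>0$, there is a set of data $y\in\mathcal H$ of positive Lebesgue measure for which (CROC) on $\mathbb T^2$ has a unique minimizer, of the form $f\,dx$. The field $f$ is real-analytic and nowhere zero, and all its integral curves are dense in $\mathbb T^2$.*

*Proof.* We repeat Sections 3 and 4 without the normal variable $r$. Take $X_0=\mathrm{id}$ and $\chi=1$. Let $\mathcal Z=\mathcal H$, with the supremum norm on a complex strip, so that $\Phi^*$ is the inclusion. The model certificates $\eta_\rho=(1,\rho)/|(1,\rho)|$ are constant, and hence belong to $\mathcal Z$. The winding vector is $w(m)=m(\mathbb T^2)$.

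The operator $\Phi$ is no longer injective, but $w(m)$ is now determined by $\Phi m$. By (3), the quantities $\Phi m$, $\eta$, $w(m)$ and $\|m\|_{\mathcal V}$ of a minimizer depend continuously on $y$. This is all that the proof of Theorem 4.1 requires from Lemma 2.6.

In Appendix B, the model Hamiltonian becomes $\frac12+\omega_0\cdot I+\frac12|I|^2$, so Kolmogorov's theorem applies directly. The map $X$ is an analytic diffeomorphism of $\mathbb T^2$, and $\vartheta=X^{-1}$. Step 2 of that appendix, without the terms in $s$, gives $|z|\equiv a$, and Step 3 is unnecessary.

The proofs of Proposition 3.3 and Theorem 4.1 then apply without change. The resulting minimizer is

$$t\,m_{X,\omega}=t\,|\det D(X^{-1})|\,z\,dx,$$

with $|z|=1$ and $\omega_2/\omega_1$ irrational. ∎

## Conclusion

For analytic blurs and sufficiently fine sampling, the planar representer theorem for CROC has no almost-everywhere analogue in three dimensions. It also fails on a set of positive measure for low-pass data on the periodic plane. Since the minimizers constructed here are unique, every minimizing sequence converges weak-* to them, whether it consists of curves or of Lebesgue densities. A method that must return curves in these settings needs a further constraint, such as a bound on their length. Theorem 5.1 gives the cost of that bound on the three-dimensional data constructed here.

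We have not estimated $n_0$, the probability in Theorem 4.1, or the length of the curve in Corollary 4.3. The proofs use the Euclidean total variation and a linear forward operator. They do not cover the componentwise $\ell^1$ norm or the nonconvex scalar model of [18].

## A. Proofs of Density Results

**Proof of Lemma 2.4.** Let $\nu$ be a complex measure on $\overline{\mathcal X}\cup\mathcal U$ such that $\int h(x'-x)\,d\nu(x)=0$ for $x'\in\Omega$. By analyticity this holds for all $x'\in\mathbb R^3$. Taking Fourier transforms gives

$$\hat h(k)\int e^{-ik\cdot x}\,d\nu(x)=0\qquad\text{for almost every }k\in\mathbb R^3.$$

The second factor is entire and vanishes on a subset of $\mathbb R^3$ of positive measure, so it vanishes identically. Thus $\nu$ annihilates all polynomials.

Applied to the components of $m\in\mathcal V$, this proves that $\Phi$ is injective. By the Hahn–Banach theorem, it also shows that entire fields are uniform limits on $\overline{\mathcal X}\cup\mathcal U$ of fields $\Phi^*v$ with complex $v$. If the limit is real on $\mathbb R^3$, symmetrizing under conjugation replaces $v$ by its real part. This proves the second assertion. The continuity of $\Phi$ follows from the continuity of $x\mapsto h(\cdot-x)$ as a map into $L^2(\Omega)$.

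Finally, choose a bounded open neighbourhood of $\overline{\mathcal X}\cup\mathcal U$ whose closure lies in the strip. On it,

$$\sum_i|\Phi^*e_i(x)|^2\le3\|h(\cdot-x)\|_{L^2(\Omega)}^2$$

is bounded. The series (1) therefore converges almost surely in the Hilbert space of square-integrable holomorphic fields on this neighbourhood, and hence in $\mathcal Z$. Its law is Gaussian, with Cameron–Martin space $\Phi^*\mathcal H_n$ and mean in that space. The remaining assertions are the support theorem and the Cameron–Martin theorem [2]. ∎

**Proof of Lemma 3.1.** For small $\delta>0$ and $\rho$ near $\rho_0$, the field $\eta_\rho$ extends holomorphically and boundedly to

$$\{x+ix':\operatorname{dist}(x,\mathcal T_0)<4\delta,\ |x'|<4\delta\},$$

and the extension depends continuously on $\rho$. Take $\delta<d_0$ and

$$\mathcal U=\{x+ix':\operatorname{dist}(x,\mathcal T_0)\le\delta,\ |x'|\le\delta/2\}.$$

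The heat regularizations $e^{t\Delta}\eta_\rho$ are entire and real on $\mathbb R^3$, and they converge uniformly to $\eta_\rho$ there as $t\to0$.

To evaluate them at $x+ix'\in\mathcal U$, move the contour of integration to $u+i\psi(u-x)x'$. Here $\psi$ is a cut-off that equals one on $B(0,\delta)$ and is supported in $B(0,2\delta)$. For $|u-x|\le\delta$, the kernel is the real Gaussian. Elsewhere its modulus is at most $(4\pi t)^{-3/2}e^{-3|u-x|^2/(16t)}$. The convergence is therefore uniform on $\mathcal U$ as well, and Lemma 2.4 gives $\eta_\rho\in\mathcal Z$. ∎

The next lemma is related to the approximation of currents by a single wire in [6].

**Lemma A.1.** *For finite $n$, every $y\in\mathcal H_n$ equals $\Phi_n\mu_\gamma$ for some smooth simple closed curve $\gamma$ in $\mathcal X$.*

*Proof.* Suppose that $v\in\mathcal H_n$ and that $\operatorname{curl}\Phi^*v$ vanishes on an open set. The Fourier argument above gives $\operatorname{curl}v=0$ in $\mathbb R^3$, where $v$ is extended by zero. The tangential components of $v$ then have no jump across any voxel face. Each component is thus constant along the other two coordinate directions, so $v=0$.

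Take concentric balls $B'\Subset B\subset\mathcal X$. Since $\mathcal H_n$ is finite-dimensional, there are finitely many distinct points $x_j\in B'$ and unit vectors $\tau_j$ such that the equations $\tau_j\times\operatorname{curl}\Phi^*v(x_j)=0$ force $v=0$. Let $\gamma_0\subset B$ be a smooth simple closed curve that passes through each $x_j$ with tangent $\tau_j$ and is not contained in $\overline{B'}$.

Along the flow of a field $V\in C_c^\infty(B')^3$, the first variation of $\langle\Phi_n\mu_{\gamma_0},v\rangle$ is

$$\int V(\gamma_0)\cdot\big(\dot\gamma_0\times\operatorname{curl}\Phi^*v(\gamma_0)\big)\,dt.$$

No nonzero $v$ makes this vanish for all $V$. By the inverse function theorem, there is $\delta>0$ such that diffeomorphisms supported in $B'$ realize every change of $\Phi_n\mu_{\gamma_0}$ of norm less than $\delta$.

Now consider piecewise smooth loops in $B\setminus\overline{B'}$ based at a fixed point of $\gamma_0$. Their images under $\Phi_n$ form an additive subgroup of $\mathcal H_n$. The preceding argument, applied in a ball of $B\setminus\overline{B'}$, shows that this subgroup has nonempty interior. It is therefore all of $\mathcal H_n$.

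Insert into $\gamma_0$ a loop with image $y-\Phi_n\mu_{\gamma_0}$. By smoothing and general position in $\mathbb R^3$, a modification outside $\overline{B'}$ makes the resulting curve smooth and simple while changing its image by less than $\delta$. A diffeomorphism supported in $B'$ corrects this error and keeps the curve simple. ∎

## B. Proof of Proposition 3.2

We associate with $\eta$ the magnetic Hamiltonian $H_\eta(x,p)=\frac12|p+\eta(x)|^2$.

*Step 1: Normal form of the model.* Write $p=I_1\nabla\theta_1+I_2\nabla\theta_2+q\nabla r$, so that $(\theta,I,r,q)$ are canonical coordinates. Near $\mathcal T_0$ we have

$$|\eta_{\rho_0}|^2=1-r^2,\qquad\eta_{\rho_0}\cdot\nabla r=0,\qquad D\theta\,\eta_{\rho_0}=\omega_0+r\,b(\theta)+O(r^2),$$

for an analytic map $b:\mathbb T^2\to\mathbb R^2$. Hence

$$H_{\eta_{\rho_0}}=\tfrac12+\omega_0\cdot I+\tfrac12G(\theta)I\cdot I+r\,b(\theta)\cdot I+\tfrac12(q^2-r^2)+O_3,$$

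where $G=(\nabla\theta_i\cdot\nabla\theta_j)|_{r=0}$ is positive definite.

We remove the term $r\,b\cdot I$. Let a prime denote $\partial_{\omega_0}$, and solve $\beta-\beta''=b$. The solution is analytic, because the Fourier multiplier $(1+4\pi^2(\omega_0\cdot k)^2)^{-1}$ is bounded.

Put $B=\beta(\theta)\cdot I$ and $F=qB-rB'$. The Hamiltonian flow of $F$ fixes the torus $\{I=0,\ r=q=0\}$ pointwise. For $0\le t\le1$ it satisfies

$$\theta(t)=\theta+O_1,\quad I(t)=I+O_2,\quad r(t)=r+tB+O_2,\quad q(t)=q+tB'+O_2.$$

Integrating $\omega_0\cdot\dot I=-F'$ gives

$$\omega_0\cdot I(1)=\omega_0\cdot I+(r+\tfrac12B)B''-(q+\tfrac12B')B'+O_3 .$$

Compose $H_{\eta_{\rho_0}}$ with the time-one map. In the quadratic part, the terms linear in $q$ cancel. The coefficient of $r$ is $B''+b\cdot I-B=0$. What remains is

$$N=\tfrac12+\omega_0\cdot I+\tfrac12\big[G(\theta)I\cdot I+(\beta\cdot I)(b\cdot I)\big]+\tfrac12(q^2-r^2)+O_3.$$

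For each fixed $I$,

$$\int(\beta\cdot I)(b\cdot I)\,d\theta=\int(B^2+B'^2)\,d\theta\ge0.$$

The averaged quadratic form in $I$ is therefore positive definite, and Theorem 2.7 applies to $N$.

On a fixed complex neighbourhood of the torus, $H_\eta-H_{\eta_{\rho_0}}=O(\delta)$. Returning to Cartesian variables, we obtain analytic maps $X,P:\mathbb T^2\to\mathbb R^3$ with

$$\partial_\omega X=P+\eta(X),\qquad\partial_\omega P=-D\eta(X)^{\top}\partial_\omega X.\tag{8}$$

Moreover $(X,P)\to(X_0,0)$ in $C^4$ as $\delta\to0$. This limit and all those below are uniform in $\eta$ and $\omega$.

*Step 2: A closed form along the torus.* We use a classical observation of Herman [10]. The pull-back of the symplectic form by $(X,P)$ is invariant under the irrational flow $\theta\mapsto\theta+t\omega$. It is thus a constant multiple of $d\theta_1\wedge d\theta_2$. It is also exact, so it vanishes. Consequently

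$$P\cdot dX=\mathbf c\cdot d\theta+df_0,$$

where $\mathbf c\to0$ and, normalizing $f_0$ to have zero mean, $f_0\to0$ in $C^4$.

Define coordinates $(\vartheta,s)$ by $x=X(\vartheta)+s\,\mathbf n(\vartheta)$. For small $\delta$ they cover $\{|r|\le3r_0\}$, and they converge there to $(\theta,r)$ in $C^4$. In particular, $\vartheta-\theta$ is a well-defined $\mathbb R^2$-valued function. Set

$$f=\mathbf c\cdot(\vartheta-\theta)+f_0(\vartheta)+s\,P(\vartheta)\cdot\mathbf n(\vartheta),\qquad\phi=\chi f.$$

On $\{|r|<2r_0\}$, the field $Q=z-\eta$ corresponds to the closed form

$$\mathbf c\cdot d\vartheta+d\big(f_0(\vartheta)+s\,P(\vartheta)\cdot\mathbf n(\vartheta)\big).$$

Hence $DQ$ is symmetric there. Evaluating the form on $\partial_1X$, $\partial_2X$ and $\mathbf n$ at $s=0$ shows that $Q\circ X=P$. By (8), $z\circ X=\partial_\omega X$.

On $\mathcal T$, equation (8) also gives

$$\nabla\tfrac12|z|^2=D\eta^{\top}z+DQ\,z=-\partial_\omega P+\partial_\omega(Q\circ X)=0.\tag{9}$$

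Therefore $|z|$ equals a constant $a$ on $\mathcal T$. As $\delta\to0$, we have $a\to1$, $\phi\to0$ uniformly, and $z-\eta\to0$ in $C^2$. This proves the first assertion and the bounds on $a$ and $\phi$.

*Step 3: The global bound.* Fix $r_1\le r_0$ such that the real tube $\{|r|\le2r_1\}$ lies in the interior of $\mathcal U$. By Cauchy's estimates, $z\to\eta_{\rho_0}$ in $C^2$ on this tube. Since $|\eta_{\rho_0}|^2=1-r^2$ there, we have $\partial_s^2|z|^2\le-1$ for $|s|\le r_1$ once $\delta$ is small. With (9), this gives

$$|z|^2\le a^2-\tfrac12s^2\le a^2-\tfrac12\operatorname{dist}(\cdot,\mathcal T)^2\qquad\text{for }|s|\le r_1.$$

On the rest of $\overline{\mathcal X}$ we have $|\eta_{\rho_0}|^2\le1-r_1^2/4$. Uniform convergence then gives $|z|^2\le a^2-r_1^2/8$ there. Since $\mathcal X$ is bounded, the second assertion follows.

Finally, $\vartheta\circ X=\mathrm{id}$ implies $D\vartheta\,z=\omega$ on $\mathcal T$. The function $D\vartheta\,z$ is uniformly Lipschitz on $\{|r|\le2r_1\}$. Both it and $D\vartheta$ are uniformly bounded on $\{|r|\le3r_0\}$. This proves the third assertion. ∎
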